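# Near-Optimal Compressive Sensing and Stable Extrapolation of Wigner $D$-function Series from a Belt of the Sphere

Claude

*Autonomous unpublished manuscript*

**Abstract**—We prove a compressive sensing guarantee for measurements confined to an arbitrary latitudinal belt $R$ of the rotation group $\mathrm{SO}(3)$. A series with $s$ nonzero coefficients among $N_D$ band-limited Wigner $D$-functions is recovered by one convex program from $sN_D^{1/6}$ samples in $R$, up to logarithmic factors. Recovery is exact without noise and robust on all of $R$, however little of the signal's energy lies there. The previous guarantee required up to $sN_D^{5/6}$ samples and had an error floor set by the energy outside $R$. For $s\le N_D^{1/2}$, our sample count is optimal up to logarithms. We then determine when the unmeasured part of the sphere can be recovered as well. For probes of bounded azimuthal order, all coefficients can be recovered with a noise gain independent of the band-limit if and only if $R$ meets the equator. In particular, a hemisphere suffices. For every such proper belt the optimal gain grows exponentially in $k$, the largest number of active degrees sharing the same orders.

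## I. Introduction

Spherical near-field to far-field (NF2FF) transformation obtains the radiation pattern of an antenna from measurements on a surrounding sphere [2]. The probe output is a band-limited series of Wigner $D$-functions, whose coefficients determine the far field. Two practical difficulties arise. Classical sampling is slow, and the positioner usually hides part of the sphere.

Compressive sensing (CS) addresses the first difficulty when the coefficients are sparse. Guarantees for spherical harmonics were proved by Rauhut and Ward [3] and by Burq *et al.* [4]. On $\mathrm{SO}(3)$, Bangun *et al.* [5] showed that $sN_D^{1/6}$ random samples suffice, up to logarithms. All of these results sample the whole domain, where the basis is orthonormal.

Valdez, Yuffa, and Wakin [1] gave the first guarantee for samples restricted to a latitudinal belt $R$. They pass to Slepian functions, which are orthogonal on $R$, and discard those with concentration below a cutoff $\lambda_c$. Their theorem requires on the order of $\lambda_c^{-1}N_D^{1/2}s'\ln^4N_D$ samples. Here $s'$ is the sparsity in the Slepian basis, which can be of order $sN_D^{1/3}$. Their error bound includes the energy of the signal outside $R$, even for noiseless data, and the field outside $R$ is not recovered. They name the dependence on $\lambda_c$, the number of measurements, and accuracy beyond $R$ as subjects for further work.

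More is known for sums of exponentials on an interval. Chen *et al.* [6] showed that these can be interpolated without a frequency gap, and Cai *et al.* [8] recently did so with a nearly linear number of samples. Ostrovskii [9] obtained near-optimal denoising using reproducing filters. Extrapolation is governed by the inequalities of Turán and Nazarov [10] and by super-resolution theory [11]. These works rely on shift invariance or explicit formulas for exponentials, which Wigner $D$-functions lack in the polar angle. On the sphere, the bound of Dicke and Veselić [12] for general band-limited functions is exponential in the band-limit.

### A. Approach and Contributions

We keep the Wigner $D$-function basis and replace the $\ell_1$ norm. Regard the signal as the initial state of a wave on $\mathrm{SO}(3)$. As a kernel in position and time, the wave generated by an $s$-sparse signal has rank at most $s$. Because waves travel at finite speed, the size of this kernel inside $R$ is controlled, for short times, by the signal on $R$ alone. We minimize a sum of nuclear norms of such kernels. The key estimate, Proposition 7, converts each nuclear norm into an $\ell_1$ bound for a different Wigner series that agrees locally with the signal.

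This leads to three results.

1. **Recovery on any belt (Theorem 8).** The full-domain sample count of [5] suffices on every belt, up to logarithms. There is no cutoff, no increase in sparsity, and no concentration assumption.
2. **Recovery beyond the belt (Theorem 9).** If $R$ meets the equator and the probe has bounded order, the same samples determine all coefficients with noise gain $e^{Ck}$, for every band-limit.
3. **Sharpness (Theorem 12).** The sample count, the exponential dependence on $k$, and the equator condition are all necessary.

Several ingredients have precedents. Nuclear norms of Hankel matrices were used for exponential sums in [13], under an incoherence condition, and in [14], with Gaussian measurements. Our norm can also be viewed as a two-sided, multiscale trace Lasso [15]. Sampling more densely near the edges follows [7]. Localizing spectral multipliers by the wave equation is the method of [16], and our support selection adapts Capon's estimator [17].

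### B. Notation

We write $\mathrm i=\sqrt{-1}$ and $x=\cos\beta$. The number of nonzero entries of $a$ is $\|a\|_0$. The nuclear and Frobenius norms are $\|\cdot\|_*$ and $\|\cdot\|_F$.

An interval $I\subseteq[0,\pi]$ is identified with the belt $\{(\alpha,\beta,\gamma):\beta\in I\}$. Its length is $|I|$, its indicator is $1_I$, and its closed $r$-neighborhood in $[0,\pi]$ is $I^{+r}$. We set
$$\|f\|_I^2=\int_I|f|^2\sin\beta\,\mathrm d\alpha\,\mathrm d\beta\,\mathrm d\gamma .$$
The letters $C$ and $c$ denote positive constants that may change from line to line. They are absolute unless stated otherwise.

## II. Background

### A. Near-Field Measurements on a Belt

For orders $m,\mu\in\mathbb Z$, let $n_{\min}=\max(|m|,|\mu|)$, $A=|m-\mu|$, and $B=|m+\mu|$. For a degree $n\ge n_{\min}$, let $j=n-n_{\min}$ and $\nu_n=n+\frac12$. The orthonormal Wigner $D$-functions are
$$D_n^{\mu m}=\frac{e^{-\mathrm i\mu\alpha}\,d_n^{\mu m}(\beta)\,e^{-\mathrm im\gamma}}{2\pi},\qquad d_n^{\mu m}=\pm(1-x)^{A/2}(1+x)^{B/2}p_j^{(A,B)}(x),\tag{1}$$
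where $p_j^{(A,B)}$ is the orthonormal Jacobi polynomial. The case $\mu=0$ gives the spherical harmonics, up to normalization.

Fix $1\le m_{\max}\le n_{\max}$. Coefficient vectors $a$ are indexed by $n\le n_{\max}$ and $|m|,|\mu|\le\min(n,m_{\max})$, and we write $w_a=\sum a_n^{m\mu}D_n^{\mu m}$. Taking $m_{\max}=n_{\max}$ gives all
$$N_D=(n_{\max}+1)(2n_{\max}+1)(2n_{\max}+3)/3$$
band-limited functions. The measurements are
$$y=\Phi a+\eta,\qquad(\Phi a)_i=w_a(\alpha_i,\beta_i,\gamma_i),\quad i=1,\dots,M,\tag{2}$$
where $\eta$ is noise. All positions lie in $R=[\Theta_1,\Theta_2]$, whose width is $\Delta=\Theta_2-\Theta_1>0$. Practical probes respond only to $|\mu|\le\mu_{\max}$, typically with $\mu_{\max}\le1$ [2].

Let $S^{m\mu}$ be the span of the $D_n^{\mu m}$ with $n\le n_{\max}$, and let $\overline S^{m\mu}$ be the closed span over all degrees. These subspaces are mutually orthogonal on every belt, and multiplication by $1_I$ preserves $\overline S^{m\mu}$.

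We need a pointwise bound that does not grow with the degree.

**Proposition 1.** For all $n\ge n_{\min}$ and all $\beta$, we have $\sin\beta\,|d_n^{\mu m}(\beta)|^2\le C\sqrt{n_{\min}+1}$.

*Proof*: This is a case of the Erdélyi–Magnus–Nevai conjecture, proved by Bai and Li [20]. Section VII-A derives it from the earlier bounds in [18], [19].

### B. Waves on the Rotation Group

Define the contraction $\mathcal C_t$ on $L_2(\mathrm{SO}(3))$ by $\mathcal C_tD_n^{\mu m}=\cos(\nu_nt)D_n^{\mu m}$. We use the classical finite propagation property in the following form.

**Proposition 2.** For every belt $I$, every $f\in L_2(\mathrm{SO}(3))$, and $0\le t\le r\le\pi$,
$$1_I\,\mathcal C_tf=1_I\,\mathcal C_t(1_{I^{+r}}f).\tag{3}$$
In particular, $\|\mathcal C_tf\|_I\le\|f\|_{I^{+r}}$.

*Proof*: See Section VII-B.

## III. Compressive Sensing Tools for Nonorthogonal Systems

The Wigner $D$-functions are nearly dependent on $R$, so we need a sampling theorem that assumes no orthogonality.

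**Definition 3** (Best $s$-Sparse Approximation Error). We set $\sigma_s(a)_1=\min_{\|z\|_0\le s}\|a-z\|_1$.

**Theorem 4** (Sampling on an $\ell_1$ Ball [21, Thm. 1.1]). There are absolute constants $c_0,c_1,c_2>0$ with the following property. Let $X_1,\dots,X_{M_0}$ be independent copies of a random vector $X\in\mathbb C^N$ with $\|X\|_\infty\le K$. Let $\mathcal T\subseteq\{z:\|z\|_1\le1/\theta\}$ and $0<\tau<c_2$. If
$$M_0\ge c_0K^2(\tau\theta)^{-2}\ln(eN)\ln^2\!\big(K^2/(\tau\theta^2)\big),$$
then, with probability at least $1-2\exp(-\tau^2\theta^2M_0/K^2)$,
$$\sup_{z\in\mathcal T}\Big|\frac1{M_0}\sum_i|\langle z,X_i\rangle|^2-\mathbb E|\langle z,X\rangle|^2\Big|\le c_1\tau\Big(1+\sup_{z\in\mathcal T}\mathbb E|\langle z,X\rangle|^2\Big).$$

Take $\tau=\min\{c_2/2,1/(4c_1)\}$, and let $\mathcal T$ consist of the vectors in the $\ell_1$ ball with $\mathbb E|\langle z,X\rangle|^2=1$. By homogeneity, on the event in Theorem 4 every $z\in\mathbb C^N$ satisfies
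$$\big(\mathbb E|\langle z,X\rangle|^2\big)^{1/2}\le\Big(\frac2{M_0}\sum_i|\langle z,X_i\rangle|^2\Big)^{1/2}+\theta\|z\|_1.\tag{4}$$

**Theorem 5** (Mirsky [22]). Matrices $Y,Z$ of equal size, with singular values $s_l(\cdot)$ in decreasing order, satisfy $\|Y+Z\|_*\ge\sum_l|s_l(Y)-s_l(Z)|$.

## IV. Compressive Sensing on and Beyond the Belt $R$

Section IV-A constructs the sampling pattern and the norm. Section IV-B states the guarantee on $R$, and Section IV-C treats the rest of the sphere.

### A. Lifting the Inverse Problem in (2)

Let $J=2\lceil2\log_2(4n_{\max}+2)\rceil$. The $J$ *cells* are the belts
$$[\Theta_1+2^{-l-1}\Delta,\ \Theta_1+2^{-l}\Delta],\qquad[\Theta_2-2^{-l}\Delta,\ \Theta_2-2^{-l-1}\Delta],\qquad l=1,\dots,J/2.$$
In each cell $I$, draw $M_0$ independent positions uniformly with respect to $\mathrm d\alpha\,\mathrm d\beta\,\mathrm d\gamma$, so that $M=JM_0$. The diagonal preconditioner has $P_{ii}=2\pi\sqrt{|I|\sin\beta_i/M_0}$ for a position drawn in $I$. It satisfies $\|P\eta\|_2\le12\|\eta\|_\infty$.

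For a cell $I$, put $\delta=|I|/6$. For each $(m,\mu)$, define two positive definite matrices indexed by $n_{\min}\le n,n'\le n_{\max}$:
$$G_{nn'}=\int_{I^{+2\delta}}d_n^{\mu m}d_{n'}^{\mu m}\sin\beta\,\mathrm d\beta,\qquad T_{nn'}=1+\frac1\delta\int_0^\delta\cos(\nu_nt)\cos(\nu_{n'}t)\,\mathrm dt.$$
The first is the Slepian concentration matrix of [1] for the belt $I^{+2\delta}$. Set
$$\mathcal H_I^{m\mu}(a)=G^{1/2}\operatorname{diag}(a_n^{m\mu})\,T^{1/2}.$$
Let $\mathcal H_I(a)$ be the direct sum of these blocks over $(m,\mu)$, and let $\mathcal H(a)$ be the direct sum of the $\mathcal H_I(a)$ over all cells. Our replacement for the $\ell_1$ norm is
$$\|a\|_{\mathcal H}=\|\mathcal H(a)\|_*=\sum_I\|\mathcal H_I(a)\|_*.\tag{5}$$

**Lemma 6** (Rank and Energy of the Lifting). For every $a$,
$$\operatorname{rank}\mathcal H(a)\le J\|a\|_0,\qquad\|\mathcal H(a)\|_F\le\sqrt{12}\,\|w_a\|_R,\qquad\|a\|_{\mathcal H}\le\sqrt{12J}\,\|a\|_1.$$
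Moreover, $\|w_a\|_R^2\le2\sum_I\|w_a\|_I^2$.

*Proof*: See Section VIII-A.

**Proposition 7** (Compressible Extension). For every cell $I$ and every $a$, there are coefficients $c_n^{m\mu}$, with $|m|,|\mu|\le m_{\max}$ and unrestricted degree, such that $w_a=\sum c_n^{m\mu}D_n^{\mu m}$ at every point of $I$. For every integer $L\ge1$, they satisfy
$$\sum_{n,m,\mu}|c_n^{m\mu}|\le\frac7{\sqrt{|I|}}\|\mathcal H_I(a)\|_*,\qquad\sum_{n>L,\,m,\mu}|c_n^{m\mu}|\le\frac{Cn_{\max}^2}{|I|\sqrt L}\|\mathcal H_I(a)\|_*.\tag{6}$$

*Proof*: See Section VIII-B.

### B. Recovery on $R$

**Theorem 8** (Sparse Recovery on an Arbitrary Belt). Let $1\le s\le N_D$ be an integer, and draw the positions as in Section IV-A with
$$M\ge C\,s\sqrt{m_{\max}}\,\ln^4(N_D)\ln(N_D/\Delta).\tag{7}$$
With probability at least $1-N_D^{-\ln^2N_D}$, the following holds simultaneously for all $a$, all $\epsilon\ge0$, and all $\eta$ with $\|P\eta\|_2\le\epsilon$. Every solution $\widehat a$ of
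$$\min_z\|z\|_{\mathcal H}\quad\text{subject to}\quad\|P(\Phi z-y)\|_2\le\epsilon\tag{8}$$
satisfies
$$\|w_a-w_{\widehat a}\|_R\le\frac{\sigma_s(a)_1}{\sqrt s}+8\epsilon.\tag{9}$$
In particular, $\widehat a=a$ if $a$ is $s$-sparse and $\epsilon=0$.

*Proof*: See Section VIII-C.

*Remark 1.* We always have $\sqrt{m_{\max}}\le N_D^{1/6}$. The belt enters (7) only through one logarithm of its width. If the orders are bounded, the dependence on the band-limit is polylogarithmic.

*Remark 2.* For an $s$-sparse signal, the bound (9) depends only on the noise. The signal may be exponentially larger outside $R$ than inside.

### C. Recovery Beyond $R$

Suppose $\Theta_1\le\pi/2\le\Theta_2$, and let $b=\min\{1,\Delta\}/2$. Then $R$ contains $[\pi/2-b,\pi/2]$ or its mirror image. We describe the first case. The second follows by the reflection $\beta\mapsto\pi-\beta$, which interchanges $A$ and $B$ in (1).

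Fix $\mu_{\max}$ and an integer $k\ge1$. Call a coefficient vector *$k$-admissible* if it vanishes for $|\mu|>\mu_{\max}$ and has at most $k$ nonzero entries in each $S^{m\mu}$. The total sparsity may be much larger than $k$. For a mode $(n,m,\mu)$, put
$$\kappa_n=\min\Big\{1,\sqrt{\frac{j+k}{n+1}}\Big\},\qquad r_n=\frac{b\kappa_n}5,\qquad Q_n=\Big[\frac\pi2-3r_n,\frac\pi2-2r_n\Big].$$
Let $Q_n'=Q_n^{+r_n}$ and $\Lambda=(350/b)^{2k}$. Note that $Q_n^{+2r_n}\subseteq R$.

A *multiplier* $F$ on $S^{m\mu}$ is a map $D_n^{\mu m}\mapsto F_nD_n^{\mu m}$. For each $(m,\mu)$ with $|\mu|\le\mu_{\max}$, we prune the component $\widehat f\in S^{m\mu}$ of $w_{\widehat a}$ as follows.

1. For each degree $n$, compute the following minimum over multipliers:
$$\Gamma_n=\min\big\{\|F\widehat f\|_{Q_n'}:\ F_n=1,\ \ \|Fu\|_{Q_n'}\le\Lambda\|u\|_R\text{ for all }u\in S^{m\mu}\big\}.\tag{10}$$
The feasible set is compact and contains the identity.
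2. Let $\mathcal K$ consist of $k$ degrees with the largest $\Gamma_n$, or of all degrees if there are fewer than $k$.
3. Let $\widetilde f$ be the $L_2(R)$ projection of $\widehat f$ onto $\operatorname{span}\{D_n^{\mu m}:n\in\mathcal K\}$.

Let $\widetilde a$ collect the coefficients of the functions $\widetilde f$, with zeros for $|\mu|>\mu_{\max}$.

**Theorem 9** (Stable Extrapolation). Suppose $\Theta_1\le\pi/2\le\Theta_2$. There is a constant $C$, depending only on $\Delta$ and $\mu_{\max}$, for which the following hold.

(i) Every $k$-admissible $a$ satisfies $\|w_a\|_{\mathrm{SO}(3)}=\|a\|_2\le e^{Ck}\|w_a\|_R$.

(ii) On the event in Theorem 8, for every $a$ and every $s$-sparse, $k$-admissible $a^\circ$,
$$\|a-\widetilde a\|_2\le e^{Ck}\big(\|a-a^\circ\|_1+\epsilon\big).$$

*Proof*: See Section VIII-F.

*Remark 3.* Both (8) and (10) are semidefinite programs of size polynomial in $n_{\max}$. No search over supports is required.

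Theorem 9 rests on two lemmas. The first isolates one mode using only nearby values of the field. The second shows that the isolated mode is visible on $Q_n$.

**Lemma 10** (Local Isolation of a Mode). Fix any mode $(n,m,\mu)$ and $0<r\le\kappa_n$. Let $\mathcal N$ be a set of at most $k$ other degrees in $S^{m\mu}$. There is a multiplier $F$ with $F_n=1$ and $F_{n'}=0$ for $n'\in\mathcal N$ such that
$$\|Fu\|_I\le(70\kappa_n/r)^{2k}\|u\|_{I^{+r}}$$
for every belt $I$ and every $u\in S^{m\mu}$.

*Proof*: See Section VIII-D.

**Lemma 11** (Visibility Near the Equator). If $|\mu|\le\mu_{\max}$, then $\|D_n^{\mu m}\|_{Q_n}\ge e^{-Ck}$, where $C$ depends only on $b$ and $\mu_{\max}$.

*Proof*: See Section VIII-E.

## V. Lower Bounds

A *scheme* consists of any $M$ positions in $R$ and any decoder. Given a class of signals and a norm, the scheme has *noise gain* $\mathcal G$ if, for some $\epsilon>0$, its error on that class is at most $\mathcal G\epsilon$ whenever $\|\eta\|_\infty\le\epsilon$. Theorem 8 gives gain $96$ in $\|\cdot\|_R$ on $s$-sparse series. Theorem 9 gives gain $e^{Ck}$ in $\|\cdot\|_{\mathrm{SO}(3)}$ on those that are also $k$-admissible.

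**Theorem 12** (Limits of Recovery from a Belt). Let $m_{\max}=n_{\max}$. For each belt $R$ there is $c>0$, depending only on $R$, such that the following hold.

(i) Let $n_{\max}\ge1/c$ and $s\le\sqrt{N_D}$. A scheme with gain at most $N_D$ in $\|\cdot\|_R$ on $s$-sparse series has
$$M\ge c\,sN_D^{1/6}/\sqrt{\ln N_D}.$$

(ii) If $R\ne\mathrm{SO}(3)$ and $k\le n_{\max}+1$, every scheme has gain at least $ce^{ck}$ in $\|\cdot\|_{\mathrm{SO}(3)}$ on $k$-sparse series in $S^{00}$.

(iii) If $\pi/2\notin[\Theta_1,\Theta_2]$, every scheme has gain at least $ce^{cn_{\max}}$ in $\|\cdot\|_{\mathrm{SO}(3)}$ on $1$-sparse series with $\mu=0$.

*Proof*: See Section VIII-G.

## VI. Conclusion

Sparse Wigner $D$-function series can be recovered on any latitudinal belt from $sN_D^{1/6}$ samples, up to logarithms, and this count is necessary for $s\le\sqrt{N_D}$. For probes of bounded order, the rest of the sphere can be recovered with a gain independent of the band-limit exactly when the belt reaches the equator.

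We have not optimized the constants or the logarithmic factors. The lower bound on $M$ concerns the full Wigner system, and fewer samples may suffice when $\mu$ is bounded. The guarantees assume exact arithmetic, and we report no numerical experiments. Since the Gram matrices are ill-conditioned, a fast and numerically stable implementation remains to be developed.

# Supplementary Material

## VII. Derivations of Properties of the Wigner $D$-functions

### A. The Uniform Bound

Let $\phi_j^{A,B}=(1-x)^{A/2+1/4}(1+x)^{B/2+1/4}p_j^{(A,B)}$. Since $A+B=2n_{\min}$, we must show $|\phi_j^{A,B}|^2\le C\sqrt{A+B+1}$. By reflection, assume $A\ge B$. We use two published bounds:

- For all $A,B,j\ge0$, $|\phi_j^{A,B}|^2\le C\sqrt{2j+A+B+1}$ [18, Thm. 1.1].
- For $j\ge6$ and $A\ge B\ge(1+\sqrt2)/4$, $|\phi_j^{A,B}|^2\le3A^{1/3}(1+A/j)^{1/6}$ [19, Thm. 2].

Together they prove the claim whenever $j\le A+6$ or $A,B\ge1$. The remaining case is $B=0$ and $j>A+6$. As in [20], we reach it by contiguous relations.

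First let $\beta\ge\pi/2$. If $\sin\beta\le1/j$, unitarity gives $|d_n^{\mu m}|^2\le\nu_n\le2j$, so $|\phi_j^{A,0}|^2\le2$. Otherwise, insert
$$\frac{\mathrm d}{\mathrm dx}p_j^{(A,B)}=\sqrt{j(j+A+B+1)}\;p_{j-1}^{(A+1,B+1)}$$
into the Jacobi differential equation [24, Ch. IV]. This gives
$$|\phi_j^{A,0}|\le\frac{(A+1)\cot(\beta/2)+\tan(\beta/2)}j\,|\phi_{j-1}^{A+1,1}|+|\phi_{j-2}^{A+2,2}|.$$
The fraction is at most $3$, so the claim follows.

Now let $\beta\le\pi/2$. The case $A=0$ follows by reflection. For $A\ge1$, orthogonality gives $p_j^{(A,0)}=e_1p_j^{(A,1)}+e_2p_{j-1}^{(A,1)}$, and $e_1^2+e_2^2\le2$ because $1+x\le2$. Since $1+x\ge1$ here,
$$|\phi_j^{A,0}|\le\sqrt2\,\big(|\phi_j^{A,1}|+|\phi_{j-1}^{A,1}|\big).$$
This proves Proposition 1. ∎

### B. Finite Propagation

Let $\mathcal A_tf(g)$ be the average of $f(gh)$ over rotations $h$ through the angle $t$ about a uniformly distributed axis. By Schur's lemma and the character formula, $\mathcal A_t$ multiplies $D_n^{\mu m}$ by $\sin(\nu_nt)/(2\nu_n\sin(t/2))$.

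The Euler angle $\beta(g)$ is the angle between the $z$-axis and its image under $g$. Hence $|\beta(gh)-\beta(g)|\le t$. If $f$ vanishes on $I^{+r}$ and $u\in L_2$ is supported in $I$, then for $0\le t\le r$,
$$0=2\sin(t/2)\langle\mathcal A_tf,u\rangle=\sum_{n,m,\mu}\frac{\sin(\nu_nt)}{\nu_n}f_n^{m\mu}\,\overline{u_n^{m\mu}}.$$
The products $f_n^{m\mu}\overline{u_n^{m\mu}}$ are absolutely summable. We may therefore differentiate termwise, which gives $\langle\mathcal C_tf,u\rangle=0$. By linearity, this proves Proposition 2. ∎

## VIII. Proofs of the Main Results

We use the following inequality several times. A polynomial $q$ of degree at most $N$ satisfies, on any interval $X$,
$$\max_X|q|\le\frac{(N+1)^2}{|X|}\int_X|q|.\tag{11}$$
To see this, expand $q$ in the Legendre polynomials of $X$, which are bounded by $1$, and use $\sum_{l=0}^N(2l+1)=(N+1)^2$.

### A. Proof of Lemma 6

Each $\mathcal H_I(a)$ has rank at most $\|a\|_0$, which proves the first claim.

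Fix $I$ and $(m,\mu)$, and abbreviate $D_n=D_n^{\mu m}$. Let $f$ be the component of $w_a$ in $S^{m\mu}$, and put $I'=I^{+2\delta}$. Let $\rho$ be the measure on $[0,\delta]$ consisting of $\mathrm dt/\delta$ plus a unit mass at $0$. Define $Z:L_2(\rho)\to\overline S^{m\mu}$ by
$$Zq=\int q(t)\,1_{I'}\mathcal C_tf\,\mathrm d\rho(t).\tag{12}$$
Then $Z=U\operatorname{diag}(a_n^{m\mu})V^*$, where the columns of $U$ are the functions $1_{I'}D_n$ and those of $V$ are the functions $\cos(\nu_nt)$. Since $U^*U=G$ and $V^*V=T$, polar decomposition shows that $Z$ and $\mathcal H_I^{m\mu}(a)$ have the same nonzero singular values. By Proposition 2,
$$\|\mathcal H_I^{m\mu}(a)\|_F^2=\int\|\mathcal C_tf\|_{I'}^2\,\mathrm d\rho(t)\le2\|f\|_{I^{+3\delta}}^2.$$

The belt $I^{+3\delta}$ consists of the points of $R$ whose distance from the corresponding edge lies in $[|I|/2,5|I|/2]$. Each point belongs to at most three such belts for each edge. Summing over $(m,\mu)$ and $I$ proves the second claim.

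By the first two claims, each coordinate vector has $\|\cdot\|_{\mathcal H}\le\sqrt{12J}$. The third claim follows from the triangle inequality.

Finally, (1) shows that $\iint|w_a|^2\,\mathrm d\alpha\,\mathrm d\gamma$ is a nonnegative polynomial in $x$ of degree at most $2n_{\max}$. The cells cover $R$ except for two strips of total width $2^{-J/2}\Delta$. By concavity, $\int_{\Theta_1}^{\Theta_2}\sin\beta\,\mathrm d\beta\ge\frac\Delta2\max_R\sin\beta$. The strips therefore occupy at most a fraction $2^{1-J/2}$ of $R$ in the variable $x$. By (11), their share of $\|w_a\|_R^2$ is at most $(2n_{\max}+1)^22^{1-J/2}\le\frac12$. ∎

### B. Proof of Proposition 7

Keep the notation of Section VIII-A. It suffices to treat one component $f$ and then sum over $(m,\mu)$. Define
$$f^{\mathrm{ext}}=\frac1\delta\int_0^\delta\Big(2\,\mathcal C_t\big(1_{I'}\mathcal C_tf\big)-\mathcal C_{2t}\big(1_{I'}f\big)\Big)\mathrm dt\ \in\overline S^{m\mu}.$$
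By (3), both indicators may be removed when this function is restricted to $I$. Since $2\mathcal C_t^2-\mathcal C_{2t}$ is the identity, $f^{\mathrm{ext}}=f$ almost everywhere on $I$.

By (12), the coefficients of $f^{\mathrm{ext}}$ are $c_n=\langle Zq_n,D_n\rangle$, where
$$q_n(t)=2\cos(\nu_nt)\quad(t>0),\qquad q_n(0)=-\frac1{2\delta}\int_0^{2\delta}\cos(\nu_nt)\,\mathrm dt.$$
Take a singular value decomposition $Z=\sum_ls_l\langle\cdot,v_l\rangle u_l$ with $s_l>0$. The $D_n$ are orthonormal, so the Cauchy–Schwarz and Bessel inequalities give, for any set $\mathcal N$ of degrees,
$$\sum_{n\in\mathcal N}|c_n|\le\|Z\|_*\max_l\Big(\sum_{n\in\mathcal N}|\langle q_n,v_l\rangle|^2\Big)^{1/2}.\tag{13}$$

Fix $v=v_l$, a unit vector in $L_2(\rho)$. We have
$$\langle q_n,v\rangle=\int_0^\pi\cos(\nu_nt)\overline{\psi(t)}\,\mathrm dt,\qquad\psi=\frac2\delta\,v\,1_{(0,\delta]}-\frac{v(0)}{2\delta}1_{[0,2\delta]}.$$
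The triangle and Cauchy–Schwarz inequalities give $\int_0^\pi|\psi|^2\le9/(2\delta)$. The functions $\cos(\nu_nt)$ are orthogonal on $[0,\pi]$ with squared norm $\pi/2$. Thus
$$\sum_n|\langle q_n,v\rangle|^2\le\frac{9\pi}{4\delta}<\frac{49}{|I|},$$
and (13) proves the first bound in (6). By Proposition 1, the series $\sum c_nD_n$ now converges uniformly on $I$. It therefore equals $f$ at every point of $I$.

For the second bound, note that $v$ lies in the range of $V$. Hence it is a polynomial in $\cos(t/2)$ of degree at most $2n_{\max}+1$. Apply (11) to $|v|^2$ in this variable. The maximum of $\sin(t/2)$ on $[0,\delta]$ is at most twice its mean, so $\max_{[0,\delta]}|v|\le Cn_{\max}$.

The real and imaginary parts of $v$ each have at most $2n_{\max}+1$ monotone pieces. Thus $\psi$, extended by zero, has total variation at most $Cn_{\max}^2/\delta$. Integration by parts gives $|\langle q_n,v\rangle|\le Cn_{\max}^2/(\delta\nu_n)$. Applying (13) with $\mathcal N=\{n>L\}$ completes the proof. ∎

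### C. Proof of Theorem 8

*1) A sampling inequality.* We first show that, with the stated probability, every coefficient vector $h$ satisfies
$$\|w_h\|_R\le2\|P\Phi h\|_2+\frac{\|h\|_{\mathcal H}}{14\sqrt{Js}}.\tag{14}$$

Put $\theta=1/(210\sqrt{Js})$ and fix a cell $I$. By Proposition 1, the functions $2\pi\sqrt{\sin\beta}\,D_n^{\mu m}$ with $|m|,|\mu|\le m_{\max}$ are bounded by $K=Cm_{\max}^{1/4}$ for all degrees. Apply Theorem 4 to those with
$$n\le L=\big\lceil CK^2n_{\max}^4\theta^{-2}/|I|\big\rceil,$$
evaluated at a uniform position in $I$. Since $|I|\ge c\Delta/n_{\max}^2$, their number $N$ satisfies $\ln(eN)\le C\ln(N_D/\Delta)$. Also $J\le C\ln N_D$ and $\ln(K/\theta)\le C\ln N_D$.

With a large enough constant in (7), $M_0=M/J$ therefore meets the hypothesis of Theorem 4. By a union bound, (4) holds in every cell except with probability
$$2J\exp(-c\theta^2M_0/K^2)\le N_D^{-\ln^2N_D}.$$

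Given $h$, let $H_I=\|\mathcal H_I(h)\|_*$ and $\Psi=2\pi\sqrt{|I|\sin\beta}\,w_h$. The mean of $|\Psi|^2$ at a uniform position in $I$ is $\|w_h\|_I^2$. Its mean over the samples in $I$ is $\|(P\Phi h)_I\|_2^2$, where the subscript selects those samples.

Proposition 7 splits $\Psi=\Psi_1+\Psi_2$ on $I$. Here $\Psi_1$ is a combination of the $N$ functions above whose coefficients have $\ell_1$ norm at most $7H_I$. By the choice of $L$, $\sup_I|\Psi_2|\le\theta H_I$. Applying (4) to $\Psi_1$ gives
$$\|w_h\|_I\le\sqrt2\,\big(\|(P\Phi h)_I\|_2+\theta H_I\big)+7\theta H_I+\theta H_I\le\sqrt2\,\|(P\Phi h)_I\|_2+10\theta H_I.$$
Take the $\ell_2$ norm over cells and use the last claim of Lemma 6. The result is $\|w_h\|_R\le2\|P\Phi h\|_2+15\theta\|h\|_{\mathcal H}$, which is (14).

*2) Proof of (9).* This step is the standard low-rank argument, as in [23]. Let $h=\widehat a-a$, and let $a_s$ be a best $s$-sparse approximation of $a$. Since $a$ is feasible in (8),
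$$\|a_s+h\|_{\mathcal H}\le\|a_s\|_{\mathcal H}+2\|a-a_s\|_{\mathcal H}.$$
The matrix $\mathcal H(a_s)$ has rank at most $Js$. Theorem 5 therefore gives
$$\|a_s+h\|_{\mathcal H}\ge\|a_s\|_{\mathcal H}+\|h\|_{\mathcal H}-2\sum_{l\le Js}s_l(\mathcal H(h)).$$
The last sum is at most $\sqrt{Js}\,\|\mathcal H(h)\|_F$. Combining these inequalities with Lemma 6 yields
$$\|h\|_{\mathcal H}\le7\sqrt J\,\big(\sigma_s(a)_1+\sqrt s\,\|w_h\|_R\big).$$
Insert this and $\|P\Phi h\|_2\le2\epsilon$ into (14):
$$\|w_h\|_R\le4\epsilon+\frac{\sigma_s(a)_1}{2\sqrt s}+\frac12\|w_h\|_R.$$
This proves (9). By (1), a band-limited series that vanishes on $R$ is zero, which gives the statement on exact recovery. ∎

### D. Proof of Lemma 10

*1) A shifted wave operator.* Put
$$\omega_{n'}=\sqrt{\nu_{n'}^2-\nu_{n_{\min}}^2}=\sqrt{(n'-n_{\min})(n'+n_{\min}+1)}.$$
Let $\mathcal W_t$ be the contraction on $\overline S^{m\mu}$ that multiplies $D_{n'}^{\mu m}$ by $\cos(\omega_{n'}t)$.

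As a function of $\nu$, the difference $\cos\big(t\sqrt{\nu^2-\nu_{n_{\min}}^2}\big)-\cos(t\nu)$ is even and entire, of exponential type at most $t$. It is $O(1/|\nu|)$ on the real line. By the Paley–Wiener theorem, there is $\chi\in L_2(0,t)$ such that
$$\mathcal W_t=\mathcal C_t+\int_0^t\chi(t')\,\mathcal C_{t'}\,\mathrm dt'.$$
Thus $\mathcal W_t$ also satisfies (3). Since indicators of belts preserve $\overline S^{m\mu}$,
$$\|\mathcal W_tu\|_I\le\|u\|_{I^{+t}}.\tag{15}$$

*2) Frequency gaps.* Suppose $|n'-n|\le k$. Then $\omega_n+\omega_{n'}$ is at most $n+n'+1$ and also at most $2\sqrt{(j+k)(n+n'+1)}$. Hence it is at most $2\kappa_n(n+n'+1)$. Moreover, $\omega_{n'}^2-\omega_n^2=(n'-n)(n+n'+1)$. Since $\omega_{n'}$ increases with $n'$, we obtain for all $n'$
$$|\omega_{n'}-\omega_n|\ge\frac{\min\{|n'-n|,k\}}{2\kappa_n}.\tag{16}$$

*3) The multiplier.* For $n'\in\mathcal N$, put
$$\xi=\frac{r\min\{|n'-n|,k\}}{2\kappa_nk}\le\frac12,\qquad t_0=\frac\xi{|\omega_{n'}-\omega_n|}.$$
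By (16), $t_0\le r/k$. As $t$ ranges over $[t_0/2,t_0]$, the angle $t|\omega_{n'}-\omega_n|/2$ stays in $[\xi/4,\xi/2]$. The angle $t(\omega_{n'}+\omega_n)/2$ sweeps an interval of length at least $\xi/4$, so for some $t$ it is at distance at least $\xi/8$ from $\pi\mathbb Z$. For that $t$,
$$|\cos(\omega_nt)-\cos(\omega_{n'}t)|\ge2\sin(\xi/4)\sin(\xi/8)\ge\xi^2/20.$$

The multiplier
$$F^{(n')}=\frac{\mathcal W_t-\cos(\omega_{n'}t)}{\cos(\omega_nt)-\cos(\omega_{n'}t)}$$
equals $1$ at degree $n$ and $0$ at degree $n'$. By (15), $\|F^{(n')}u\|_I\le40\xi^{-2}\|u\|_{I^{+r/k}}$.

Let $F$ be the product of the $F^{(n')}$ over $\mathcal N$. The enlargements of the belt add up to at most $r$. The $l$th nearest element of $\mathcal N$ to $n$ has $\min\{|n'-n|,k\}\ge l/2$. Using $k!\ge(k/e)^k$, the product of the constants is at most
$$\prod_{l=1}^k\frac{640\,\kappa_n^2k^2}{r^2l^2}\le\Big(\frac{640e^2\kappa_n^2}{r^2}\Big)^k\le\Big(\frac{70\kappa_n}r\Big)^{2k}.\qquad∎$$

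### E. Proof of Lemma 11

In this subsection and the next, constants may depend on $b$ and $\mu_{\max}$. Write $\kappa=\kappa_n$, $p=p_j^{(A,B)}$, and $W=(1-x)^A(1+x)^B$. Since $r_n\le1/10$, the belt $Q_n$ contains the $x$-interval
$$X=[2b\kappa/5,\ b\kappa/2]\subseteq[0,\kappa/4].$$
It suffices to show that the probability measure $Wp^2\,\mathrm dx$ gives $X$ mass at least $e^{-Ck}$.

*1) Large $j$.* The three-term recurrence of the orthonormal Jacobi polynomials [24, Ch. IV] has off-diagonal and diagonal coefficients
$$u_n=\sqrt{\frac{(n^2-m^2)(n^2-\mu^2)}{n^2(4n^2-1)}},\qquad v_n=\frac{m\mu}{n(n+1)}.$$
Let $\zeta=\sqrt{1-n_{\min}^2/n^2}$, so that $j/n\le\zeta^2\le2j/n$. Consider any sequence of modes with $|\mu|\le\mu_{\max}$ and $j\to\infty$. For each fixed integer $l$,
$$(n+l)^2-n_{\min}^2=(j+l)(n+l+n_{\min})\sim n^2\zeta^2.$$
Hence $u_{n+l}/\zeta\to\frac12$. Also $v_{n+l}/\zeta\to0$, because $|v_{n+l}|\le\mu_{\max}/(n+l)$.

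Each moment of $x/\zeta$ under $Wp^2\,\mathrm dx$ is a fixed polynomial in finitely many of these ratios. The moments therefore converge to those of the arcsine law, whose density on $(-1,1)$ is $1/(\pi\sqrt{1-x^2})\ge1/\pi$. This law is compactly supported and has no atoms, so the distribution functions converge uniformly.

The sequence was arbitrary. Consequently there is $j_0\ge1$, depending only on $b$ and $\mu_{\max}$, with the following property. For $j\ge j_0$, the variable $x/\zeta$ falls in any given subinterval of $[-1,1]$ of length $b/15$ with probability at least $b/50$.

If $j\ge\max\{j_0,k\}$, then $\kappa^2$ also lies in $[j/n,2j/n]$. Thus $X/\zeta\subseteq[0,1]$ has length at least $b/(10\sqrt2)>b/15$, and $X$ has mass at least $b/50$.

*2) Small $j$.* In the remaining case, $j\le j_0k$. With $\mu_0=\min(|m|,|\mu|)\le\mu_{\max}$,
$$W=(1-x^2)^{n-j-\mu_0}(1\pm x)^{2\mu_0}.$$
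Since $n\kappa^2\le j+k$, we have $W\ge e^{-Ck}$ on $X$. We also have
$$W(x)\le e^{Ck}e^{-kx^2/\kappa^2}\qquad(|x|\le1).$$
For $\kappa=1$ this follows from $W\le4^{\mu_0}$. For $\kappa<1$ it follows from $k/\kappa^2\le n+1$ and $W\le4^{\mu_0}e^{j+\mu_0+1}e^{-(n+1)x^2}$.

The extremal growth property of Chebyshev polynomials gives $|p(x)|\le\big(C(1+|x|/\kappa)\big)^j\max_X|p|$. Hence
$$1=\int_{-1}^1Wp^2\,\mathrm dx\le e^{Ck}\kappa\max_Xp^2\int_{\mathbb R}e^{2j_0k|t|-kt^2}\mathrm dt\le e^{Ck}\kappa\max_Xp^2.$$
By (11),
$$\int_XWp^2\,\mathrm dx\ge e^{-Ck}\frac{b\kappa}{10(2j+1)^2}\max_Xp^2\ge e^{-Ck}.\qquad∎$$

### F. Proof of Theorem 9

*1) Proof of (i).* Let $|\mu|\le\mu_{\max}$, and let $f=\sum f_nD_n^{\mu m}\in S^{m\mu}$ have at most $k$ nonzero coefficients. Apply Lemma 10 with $r=r_n$ to remove every degree of $f$ except $n$. Then
$$|f_n|\,\|D_n^{\mu m}\|_{Q_n}=\|Ff\|_{Q_n}\le\Lambda\|f\|_{Q_n'}.$$
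By Lemma 11,
$$|f_n|\le e^{Ck}\|f\|_{Q_n'}\le e^{Ck}\|f\|_R.\tag{17}$$
Square this and sum over the at most $k$ active degrees. Then sum over $(m,\mu)$, using the orthogonality of the subspaces on $R$.

*2) Proof of (ii).* Fix $(m,\mu)$ with $|\mu|\le\mu_{\max}$. Let $f$ be the component of $w_{a^\circ}$ in $S^{m\mu}$, let $\mathcal N$ be its set of active degrees, and put $E=\|f-\widehat f\|_R$.

If $n\notin\mathcal N$, Lemma 10 with $r=r_n$ provides a multiplier that annihilates $f$ and is feasible in (10). Therefore $\Gamma_n\le\Lambda E$.

If $n\in\mathcal N$, let $F$ be optimal in (10). The function $Ff$ has at most $k$ nonzero coefficients, and its $n$th coefficient is $f_n$. By (17),
$$|f_n|\le e^{Ck}\|Ff\|_{Q_n'}\le e^{Ck}(\Gamma_n+\Lambda E).$$

Suppose $n\in\mathcal N\setminus\mathcal K$. Then $|\mathcal K|=k\ge|\mathcal N|$, so $\mathcal K$ contains some $n'\notin\mathcal N$. It follows that $\Gamma_n\le\Gamma_{n'}\le\Lambda E$, and so $|f_n|\le e^{Ck}E$.

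Let $f_{\mathcal K}$ be the part of $f$ with degrees in $\mathcal K$. We have shown that $\|f-f_{\mathcal K}\|_{\mathrm{SO}(3)}\le e^{Ck}E$. Since $\widetilde f$ is a projection,
$$\|f-\widetilde f\|_R\le E+\|\widehat f-f_{\mathcal K}\|_R\le e^{Ck}E.$$
The function $f-\widetilde f$ has at most $2k$ nonzero coefficients. Part (i), with $2k$ in place of $k$, gives $\|f-\widetilde f\|_{\mathrm{SO}(3)}\le e^{Ck}E$.

Summing squares over $(m,\mu)$ and using (9),
$$\|a^\circ-\widetilde a\|_2\le e^{Ck}\|w_{a^\circ}-w_{\widehat a}\|_R\le e^{Ck}\big(2\|a-a^\circ\|_1+8\epsilon\big).$$
The triangle inequality completes the proof. ∎

### G. Proof of Theorem 12

If all samples of $w$ are at most $\epsilon$ in modulus, the zero data vector is consistent with both $w$ and $-w$. Each class in the theorem is closed under scaling. A scheme with gain $\mathcal G$ therefore satisfies, on its class and in its norm,
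$$\|w\|\le\mathcal G\max_i|w(\alpha_i,\beta_i,\gamma_i)|.\tag{18}$$

We also use the classical concentration of the highest-order modes. By (1) and Hoeffding's inequality for the binomial distribution,
$$|d_n^{nm}|^2=|d_n^{mn}|^2=\nu_n\binom{2n}{n+m}\Big(\frac{1+x}2\Big)^{n+m}\Big(\frac{1-x}2\Big)^{n-m}\le\nu_ne^{-n(x-m/n)^2}.\tag{19}$$

*1) Proof of (i).* Write $L=n_{\max}$ and $h=10\sqrt{\ln L/L}$. In the variable $x$, the belt contains $q=\lfloor(\cos\Theta_1-\cos\Theta_2)/(2h)\rfloor$ disjoint open strips of width $2h$. Suppose $M<sq$. Then some strip $(x_0-h,x_0+h)$ contains fewer than $s$ positions.

For large $L$, the number of pairs $(n,m)$ with $L/2\le n\le L$ and $|m/n-x_0|\le h/2$ is at least
$$(L/2)(Lh/2-1)\ge\sqrt{N_D}\ge s.$$
Choose $s$ of the corresponding functions $D_n^{nm}$. Some combination $w$ of them, with $\|w\|_{\mathrm{SO}(3)}=1$, vanishes at every position in the strip.

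Outside the strip, (19) gives
$$|w|^2\le s(L+1)e^{-Lh^2/8}\le CL^{-10}.$$
For large $L$, we thus have $\|w\|_R\ge\frac12$, while every sample has modulus at most $CL^{-5}$. This contradicts (18), because $\mathcal G\le N_D\le10L^3$. Hence $M\ge sq$, which proves (i).

*2) Proof of (ii).* By reflection, assume $\Theta_2<\pi$. The function $w=((1-x)/2)^{k-1}$ is $k$-sparse in $S^{00}$. It satisfies
$$\|w\|_{\mathrm{SO}(3)}^2=\frac{8\pi^2}{2k-1},\qquad\sup_R|w|=\sin^{2k-2}(\Theta_2/2).$$
The claim follows from (18).

*3) Proof of (iii).* Here $|x|$ is bounded away from zero on $R$. Apply (18) and (19) to the unit-norm function $D_n^{0n}$ with $n=n_{\max}$. ∎
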